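# NP/CLP Equivalence: A Quadratic Law for Its Loss and Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that, as $p$ runs through $(0,1]$, the equivalence between $l_p$ and $l_0$ minimization for a linear system in $n$ unknowns can be lost by a fixed margin and regained at most $n^{2+o(1)}$ times, however ill-conditioned the system is. Equally many solutions suffice to solve all the $l_p$ problems approximately. Both bounds are attained up to logarithmic factors, while without a margin the count can be exponential.

## 1. Introduction

The sparsest solution of an underdetermined linear system is described by the minimization

$$(P_0)\qquad \min_x\|x\|_0\quad\text{subject to}\quad Ax=b,$$

where $A$ is a real $m\times n$ matrix of rank $m<n$ and $b\neq0$. Since $(P_0)$ is NP-hard, it is often replaced by

$$(P_p)\qquad \min_x\|x\|_p^p\quad\text{subject to}\quad Ax=b,\qquad 0<p\le1.$$

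Peng, Yue and Li [10] proved that every solution to $(P_p)$ solves $(P_0)$ once $p$ is below a constant $p(A,b)$, and called this $NP/CLP$ equivalence (see also [2]). Their constant depends on the smallest nonzero coordinate of the extreme points of a polytope $G(r)$. They also gave a $3\times4$ system for which equivalence holds at $p=0.95$, fails at $p=0.8$, and returns near $p=0$. A related example appears in [15]. By contrast, the recovery of *all* $k$-sparse vectors is monotone in $p$ [1, 4].

This example raises the question of how often equivalence can be lost and regained. A loss may be a mere near-tie, so we count the losses in which the sparsest solutions miss the optimal value of $(P_p)$ by a factor $1+\varepsilon$. There may be exponentially many extreme points, with coordinates of arbitrary sizes, and nothing evident prevents each from taking over at its own scale of $p$. We show that the worst-case number of such losses is nevertheless $n^{2+o(1)}$ for every fixed $\varepsilon\le1/10$.

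The closest earlier results concern approximate solution paths. The Lasso path can be exponentially long, but it has an approximation whose length is logarithmic in the ratio of its extreme breakpoints [9] (see [3] for support vector machines). Short lists of solutions serving all exponents at once are studied in [5] for $p\ge1$. They are studied in [7] for the maximization of $p$-means with $p\le1$, where the bound is logarithmic in a condition number. Our bound involves no condition number. Example 1 shows that no such bound holds for the minimization of $\|x\|_p^p$ over general feasible sets.

Section 2 shows that the coordinates of the extreme points occupy few scales. Section 3 proves the upper bound, the matching lower bound, and the necessity of the margin. Section 4 concludes.

Throughout, $d=n-m$, $f_x(p)=\|x\|_p^p$, and $V(p)$ is the optimal value of $(P_p)$. A solution $x$ of $Ax=b$ is *$\varepsilon$-optimal at $p$* if $f_x(p)\le(1+\varepsilon)V(p)$. The letter $C$ denotes absolute constants.

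## 2. Preliminaries: Locations and Scales of Solutions to $(P_p)$

A solution of $Ax=b$ is *basic* if the columns of $A$ on its support are linearly independent. There are at most $\binom nm$ basic solutions, each with at most $m$ nonzero entries. The following fact is standard.

**Lemma 1.** *Every solution to $(P_p)$ with $0\le p<1$ is basic, and $(P_1)$ has a basic solution.*

*Proof.* If $x$ is not basic, there is $h\ne0$ with $Ah=0$ supported in the support of $x$. Some $x+th$ is then sparser than $x$. For small $t\neq0$, the mean cost of $x+th$ and $x-th$ is less than that of $x$ when $0<p<1$, and equal to it when $p=1$. In the latter case $x$ is not an extreme point of the compact convex set of solutions to $(P_1)$. ∎

**Remark 1.** The polytope of [10] is $G(r)=\{z:\ |x|\le z\le r\mathbf 1\text{ for some solution }x\}$. When the cap $r$ is removed, its extreme points are exactly the vectors $|x|$ with $x$ basic.

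**Definition 1.** Let $\varepsilon\ge0$. An exponent $p$ is a *success* if every solution to $(P_p)$ solves $(P_0)$. It is an *$\varepsilon$-failure* if no solution to $(P_0)$ is $\varepsilon$-optimal at $p$. We denote by $N_\varepsilon(A,b)$ the supremum of the integers $N$ for which there are
$$1\ge q_1>p_1>q_2>p_2>\dots>q_N>p_N>0$$
with every $q_j$ an $\varepsilon$-failure and every $p_j$ a success.

An entry $\xi$ makes $|\xi|^p$ vary appreciably only when $p$ is comparable to $1/|\ln|\xi||$. We therefore count the scales of these logarithms. The next lemma is a nonlinear analogue of Goemans' lemma on geometrically decreasing subset sums [11]. Its proof adapts a counting method from algebraic complexity [13, 14].

**Lemma 2.** *Let $X$ be a real matrix with $m$ rows and $D$ entries. Let $\xi_1,\dots,\xi_N$ be quotients of nonzero minors of $X$, the empty minor being $1$, and put $\Lambda_j=|\ln|\xi_j||$. If $\Lambda_1\ge1$ and $\Lambda_{j+1}\ge2\Lambda_j$ for all $j$, then $N\le20D\log_2(2m)$.*

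*Proof.* Inverting if necessary, write $\xi_j=\Delta_j(X)/\Delta_j'(X)$ with $|\xi_j|=e^{\Lambda_j}$, and regard the minors as polynomials in $D$ variables. For $J\subseteq\{1,\dots,N\}$ put
$$\Pi_J=\prod_{j\in J}\Delta_j\prod_{j\notin J}\Delta'_j .$$
The sum of any subfamily of these $2^N$ polynomials has degree at most $mN$, and hence at most $T=\binom{mN+D}{D}$ monomials. Its coefficients are integers of modulus at most $H=(2\cdot m!)^N$.

Suppose that $2^{2^N}>(2H+1)^T$. Then two subfamilies have the same sum, so $\sum_Jc_J\Pi_J=0$ with $c_J\in\{0,\pm1\}$ not all zero. Evaluating at $X$ and dividing by $\prod_j\Delta'_j(X)$ gives
$$\sum_{J:\,c_J\ne0}\pm\exp\Big(\sum_{j\in J}\Lambda_j\Big)=0 .$$
By induction, $\Lambda_j-\sum_{i<j}\Lambda_i\ge1$, so the exponents of distinct terms differ by at least $1$. Since $\sum_{i\ge1}e^{-i}<1$, the largest term exceeds all the others together. This is a contradiction.

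Thus $2^N\le T\log_2(2H+1)\le T(2+Nm^2)$. Put $u=N/D$. Using $T\le(e(mu+1))^D$ and $2+Nm^2\le(2+um^2)^D$, we obtain
$$2^u\le e(mu+1)(2+um^2).$$
If $u\ge20$, the right side is at most $17m^3u^2\le(2m)^32^{u/2}$, and so $u\le6\log_2(2m)$. In either case $u\le20\log_2(2m)$. ∎

**Lemma 3.** *Let $x_i$ range over the nonzero entries of all basic solutions. The numbers $|\ln|x_i||$ meet at most*
$$S=40\,m(d+1)\log_2(2m)$$
*of the intervals $[2^j,2^{j+1})$, $j=0,1,2,\dots$*

*Proof.* After row operations and a permutation of the unknowns, $(A,b)=(I,X)$ with $X$ of order $m\times(d+1)$. By Cramer's rule, each $x_i$ is, up to sign, a quotient of minors of $X$. Choose one number from each occupied interval, and apply Lemma 2 to the even and the odd $j$ separately. ∎

## 3. Main Results: Loss and Return of the Equivalence Between $(P_0)$ and $(P_p)$

We begin with the upper bound.

**Theorem 1.** *Let $0<\varepsilon\le1$. For every system $Ax=b$, the interval $(0,1]$ can be divided into at most*
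$$M=C\,m(d+1)\,\frac{\ln^2(3m)}{\varepsilon}\,\ln\frac{2\ln(3m)}{\varepsilon}$$
*intervals with the following property: whenever $p$ and $q$ lie in the same interval, every basic solution to $(P_p)$ is $\varepsilon$-optimal at $q$.*

*Consequently $N_\varepsilon(A,b)\le M/2$, and some list of at most $M$ basic solutions contains an $\varepsilon$-optimal solution for every $p\in(0,1]$.*

*Proof.* Scale $b$ so that the least value of $\|x\|_\infty$ over the basic solutions is $1$. Then $f_x(p)\ge1$ for every basic $x$, and $V(p)\le m$.

Put $\delta=\varepsilon/20$ and $\omega=\ln(20m/\varepsilon)$. Let $U\subseteq(0,1]$ be the union of $[\delta,1]$ and the sets $[\delta2^{-j-1},\omega2^{-j}]\cap(0,1]$, where $j$ runs over the occupied intervals of Lemma 3. For every nonzero entry $x_i$ of a basic solution,
$$p\notin U\quad\Longrightarrow\quad p\,|\ln|x_i||\notin[\delta,\omega].\tag{3.1}$$

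Take each component of $(0,1]\setminus U$ as one piece. Cut $U$ into pieces whose endpoints have ratio at most $1+\eta$, where $\eta=\varepsilon/(4\ln(3m))$. Both $U$ and its complement have at most $S+1$ components, and the logarithmic length of $U$ is at most $(S+1)\ln(2\omega/\delta)$. Hence the number of pieces can be taken to be at most
$$(S+1)\Big(2+\frac{\ln(2\omega/\delta)}{\ln(1+\eta)}\Big)\le M.\tag{3.2}$$

We claim that if $p,q$ lie in the same piece and $x$ is basic with $f_x(p)\le m$, then
$$f_x(q)\le e^{\varepsilon/4}f_x(p).\tag{3.3}$$

First let the piece lie in $U$. If $q\ge p$, then $f_x(q)\le f_x(p)^{q/p}\le m^\eta f_x(p)$. If $q<p$, Hölder's inequality gives $f_x(q)\le m^{1-q/p}f_x(p)^{q/p}\le m^\eta f_x(p)$. Since $m^\eta\le e^{\varepsilon/4}$, (3.3) follows.

Now let the piece lie outside $U$. By (3.1) and continuity, for each nonzero $x_i$ the quantity $t|\ln|x_i||$ either stays below $\delta$ or stays above $\omega$ as $t$ runs through the piece. In the first case $|x_i|^q\le e^{2\delta}|x_i|^p$. In the second case $|x_i|<1$, since otherwise $|x_i|^p>e^\omega>m$, and so $|x_i|^q<e^{-\omega}$. Therefore
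$$f_x(q)\le e^{2\delta}f_x(p)+me^{-\omega}\le(e^{\varepsilon/10}+\varepsilon/20)f_x(p),$$
which again gives (3.3).

Let $x$ and $y$ be basic solutions to $(P_p)$ and $(P_q)$ respectively. Applying (3.3) to both, we get
$$f_x(q)\le e^{\varepsilon/4}V(p)\le e^{\varepsilon/4}f_y(p)\le e^{\varepsilon/2}V(q)\le(1+\varepsilon)V(q).$$

This proves the first assertion. It follows that no piece contains both a success and an $\varepsilon$-failure, so the $2N$ exponents of Definition 1 lie in distinct pieces. The list is obtained by taking one basic minimizer from each piece. ∎

Theorem 1 depends on the feasible set being affine, as the following example shows.

**Example 1.** For $1\le j\le N$ and a large parameter $L$, put
$$\alpha_j=e^{-L^{5j}},\qquad\mu_j=e^{-L^{5j+2}},\qquad q_j=L^{-5j-1}.\tag{3.4}$$
Consider the vectors $x^j=(1/\alpha_j,\mu_j,\mu_j)\in\mathbb R^3$. As $L\to\infty$, the cost of $x^i$ at the exponent $q_j$ tends to $3$ for $i<j$, to $1$ for $i=j$, and to $\infty$ for $i>j$. On this feasible set, every list of approximate minimizers must contain all $N$ vectors, and $N$ is arbitrary.

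We now place almost $n^2$ such scales in one linear system. They are stored in an $s\times s$ table, from which a cheap solution must select one entry. The difficulty is to make any other behaviour cost a constant fraction more. For this we use error-correcting codes and the polynomial threshold scheme of Shamir [12].

**Theorem 2.** *For every integer $s\ge2$ there is a system in $n=5180\,s\lceil2\ln s\rceil$ unknowns, with a unique sparsest solution, such that $N_{1/10}(A,b)\ge s^2$. Moreover, every list containing a $\frac1{10}$-optimal solution for each $p\in(0,1]$ has at least $s^2$ members.*

*Proof.* Put $u=\lceil2\ln s\rceil$, $g=4u$, $T=200s$ and $k=8.9\,uT$. By Hoeffding's inequality [6], a Hamming ball of radius $u$ occupies at most a fraction $e^{-u/2}\le1/s$ of $\{0,1\}^g$. So we can greedily choose words $c(1),\dots,c(s)\in\{0,1\}^g$, any two of which differ in at least $u$ positions.

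Number the pairs $(i,l)\in\{1,\dots,s\}^2$ by $j=j(i,l)\in\{1,\dots,s^2\}$. In addition to (3.4), put
$$\theta_j=e^{-L^{5j+3}},\qquad p_j=L^{-5j-4},\qquad M_{il}=(\alpha_j,\ \alpha_j\mu_j)\in\mathbb R^2 .$$
Note that $q_j>p_j>q_{j+1}$. Below, $s$ is fixed, $L\to\infty$, and implied constants depend only on $s$.

*The system.* Introduce auxiliary unknowns $\nu,\mu\in\mathbb R$, $\lambda,\lambda',\kappa\in\mathbb R^s$, and $w_{it}\in\mathbb R^2$ for $i\le s$, $t\le g$. Write
$$r_i=\sum_l\lambda_lM_{il}-(\nu,\mu).$$
Impose the homogeneous linear equations
$$\sum_l\lambda'_l=\sum_i\kappa_i=\nu,\qquad\sum_{t=1}^g\pi(t)\,w_{it}=\pi(0)\,r_i,\tag{3.5}$$
the last for every $i$ and every polynomial $\pi$ of degree less than $u$.

Form $17u$ *blocks*. Of these, $u$ are copies of $\mu$. The others are, for $t\le g$ and $v\in\{0,1\}$,
$$X_{tv}=(\lambda_l,\lambda'_l)_{l:\,c_t(l)=v},\qquad Y_{tv}=\big((\kappa_i)_{i:\,c_t(i)=v},\ (w_{it})_{i:\,c_t(i)\ne v}\big).$$
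Each block $z$ has at most $2s$ entries. Regard them as the coefficients of a polynomial of degree less than $2s$, and encode $z$ by the values of this polynomial at $1,\dots,T$. Any $2s$ values determine $z$. Hence there is $\gamma=\gamma(s)>0$ such that all $T$ values have modulus at most $\|z\|_\infty/\gamma$, and at least $0.99T$ of them have modulus at least $\gamma\|z\|_\infty$.

Let $x'$ consist of the encodings of all blocks, and let $x$ be $x'$ followed by $k$ copies of $1-\nu$. The vectors $x$ obtained in this way form an affine subspace of $\mathbb R^n$, where $n=17uT+k=5180su$. It does not contain $0$, since $x'=0$ forces $\nu=0$. It is therefore the solution set of a system $Ax=b$ of the kind considered here.

Setting all auxiliary unknowns to zero gives a solution $x^0$ with $f_{x^0}(p)=k$ for all $p$.

*Step 1: $V(q_j)<k/1.1$.* Let $j=j(i,l)$, and take
$$\nu=1,\quad\mu=\mu_j,\quad\lambda=e_l/\alpha_j,\quad\lambda'=e_l,\quad\kappa=e_i .$$
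Then $r_i=0$, and we set $w_{it}=0$ for all $t$. For each $i'\ne i$, choose $u$ positions $t$ with $c_t(i')\ne c_t(i)$. Solve the Vandermonde system in (3.5) for these $w_{i't}$, and set the remaining ones to zero.

Apart from the copies of $\mu$, only the $8u$ blocks $X_{t,c_t(l)}$ and $Y_{t,c_t(i)}$ are nonzero, and their entries are $O(1/\alpha_j)$. Since $\alpha_j^{-q_j}\to1$ and $\mu_j^{q_j}\to0$, we obtain $V(q_j)\le(8+o(1))uT<k/1.1$.

*Step 2: if $\nu=1$, then $\|x'\|_{p_j}^{p_j}>k$.* Call a block *large* if $\|z\|_\infty\ge\theta_j$. A large block costs at least $0.99T(\gamma\theta_j)^{p_j}=(0.99-o(1))T$. So $9u$ large blocks cost more than $k$, and we may assume that fewer than $9u$ blocks are large.

By (3.5) there are $l$ and $i$ with $|\lambda'_l|\ge1/s$ and $|\kappa_i|\ge1/s$. The $8u$ blocks $X_{t,c_t(l)}$ and $Y_{t,c_t(i)}$ are then large, so fewer than $u$ *other* blocks are large. This has three consequences.

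- $|\mu|<\theta_j$, since $\mu$ occurs in $u$ other blocks.
- $|\lambda_{l'}|<\theta_j$ for $l'\ne l$, since $\lambda_{l'}$ occurs in at least $u$ other blocks.
- $\|w_{it}\|_\infty<\theta_j$ except at fewer than $u$ positions $t$, since $w_{it}$ lies in $Y_{t,1-c_t(i)}$.

Choose $\pi$ of degree less than $u$, with $\pi(0)=1$, vanishing at the exceptional positions. Then (3.5) gives $r_i=O(\theta_j)$. With $j'=j(i,l)$, this means
$$\lambda_l\alpha_{j'}=1+O(\theta_j),\qquad\lambda_l\alpha_{j'}\mu_{j'}=O(\theta_j).$$
Thus $\mu_{j'}=O(\theta_j)$, which for large $L$ forces $j'>j$. Hence $|\lambda_l|\ge1/(2\alpha_{j+1})$. A single block containing $\lambda_l$ then costs at least
$$\big(\gamma/(2\alpha_{j+1})\big)^{p_j}=(1-o(1))e^L>k.$$

*Step 3: conclusion.* By Step 2 and the homogeneity of (3.5), every solution with $\nu\ne0$ satisfies
$$f_x(p_j)>k\big(|\nu|^{p_j}+|1-\nu|^{p_j}\big)\ge k.$$
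A solution with $\nu=0$ costs more than $k$ unless it equals $x^0$. So $x^0$ is the unique solution to $(P_{p_j})$.

For $j=s^2$, the alternative $j'>j$ in Step 2 is impossible. Hence every solution with $\nu\neq0$ has at least $9u$ nonzero blocks, and so at least $8.91uT>k$ nonzero entries. It follows that $x^0$ is also the unique solution to $(P_0)$. Each $p_j$ is thus a success, and by Step 1 each $q_j$ is a $\frac1{10}$-failure.

Finally, suppose that one solution $x$ is $\frac1{10}$-optimal at both $q_j$ and $q_{j'}$, where $j<j'$. Then $f_x<k$ at both exponents. Since $f_x$ is convex in $p$, we get $f_x(p_j)<k=V(p_j)$, which is impossible. ∎

Adding unknowns constrained to be zero changes none of these properties. Theorems 1 and 2 therefore give the announced law.

**Corollary 1.** *Fix $0<\varepsilon\le1/10$. For all large $n$, the maximum of $N_\varepsilon(A,b)$ over systems in $n$ unknowns satisfies*
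$$\frac{n^2}{C\ln^2n}\ \le\ \max N_\varepsilon(A,b)\ \le\ C_\varepsilon\,n^2\ln^2n\,\ln\ln n .$$
*The same bounds hold for the worst-case length of a shortest list containing an $\varepsilon$-optimal solution for every $p$.*

**Remark 2.** Doubly exponential numbers, as used in Theorem 2, cannot be avoided. Let $\chi$ be the ratio of the largest to the smallest nonzero modulus of an entry of a basic solution. In (3.2) one may replace $S$ by $1+\log_2(1+\ln\chi)$. Hence, for fixed $\varepsilon$ and integer data of polynomial bit length, $N_\varepsilon$ is only polylogarithmic in $n$.

We finish by showing that Theorem 1 is not a consequence of a polynomial bound on the exact count.

**Theorem 3.** *If $(P_0)$ has a unique solution, then $N_0(A,b)\le m\binom nd$. Conversely, for all integers $d,K\ge1$ and $h\ge2$, there is such a system with $n-m=d$,*
$$n=d(h+2)+3K+3\qquad\text{and}\qquad N_0(A,b)\ge Kh^d .$$

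Taking $h=4$ and $K=1$ gives $N_0\ge2^{n/3-2}$. For fixed $d$, taking $h$ and $K$ proportional to $n$ shows that the worst case has order $n^{d+1}$, whereas $N_\varepsilon\le n^{1+o(1)}$ by Theorem 1.

*Proof.* Let $x^0$ be the sparsest solution. At each $q_j$ of Definition 1, some basic $x$ has $f_x-f_{x^0}<0$, while this difference is positive at every $p_j$. It is an exponential sum with at most $2m$ terms, so it has at most $2m-1$ zeros. Each $x$ therefore serves at most $m$ indices $j$, which proves the upper bound.

*Step 1: reduction to a grid.* We parametrize the solutions by $y\in\mathbb R^d$. Let $\Gamma=\{0,\dots,h-1,Y\}$ with $Y$ large, let $y^0=(Y,\dots,Y)$, and put $R=d+3K+2$. The $n$ entries of $x(y)$ are:

- the forms $\omega_{ia}(y_i-a)$ for $i\le d$ and $a\in\Gamma$, with weights $\omega_{ia}>0$;
- the forms $e^{-L\gamma_r}\ell_r(y)$ for $r\le R$, where $\ell_r$ is affine and $\gamma_r\ge1$ is called its *level*;
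- one affine form $e^{-L^2}\ell_*(y)$.

Take the $\ell_r$ in general position. Then none of them vanishes on $\Gamma^d$, no point annuls more than $d$ forms of the first two kinds, and only finitely many points annul $d$ of them. Choose $\ell_*$ to vanish at $y^0$ and at no other of these points. Then $x(y^0)$ is the unique sparsest solution. The basic solutions correspond to a finite set of points $y$ that does not depend on $L$.

Fix $0<z\le z_0=1/(2R)$, put $p=|\ln z|/L$, and let $L\to\infty$. A basic solution with $y\notin\Gamma^d$ costs at least $dh+1-o(1)$. On $\Gamma^d$ we have
$$f_{x(y)}(p)=dh+\sum_rz^{\gamma_r}+p\,\Phi_z(y)+o(p),\qquad\Phi_z(y)=\sum_i\varphi_i(y_i)+\sum_rz^{\gamma_r}\ln|\ell_r(y)|,$$
where $\varphi_i(a)=\sum_{a'\ne a}\ln(\omega_{ia'}|a-a'|)$. By the choice of the weights, each $\varphi_i$ can be any function on $\Gamma$, up to an irrelevant additive constant.

Since $\sum_rz^{\gamma_r}\le1/2$, the minimizers lie on $\Gamma^d$ for large $L$. It therefore suffices to find values of $z$ at which $y^0$ alternately fails to minimize, and uniquely minimizes, $\Phi_z$ on $\Gamma^d$. These are finitely many strict inequalities, so general position can be arranged by a final perturbation.

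*Step 2: the points of $\Omega=\{0,\dots,h-1\}^d$.* Put $\tau_i=h^{i-1}y_i$ and $\tau=\sum_i\tau_i$. On $\Omega$, the function $\tau$ takes every value in $\{0,\dots,h^d-1\}$.

Choose an interval $I$ with right endpoint $z_0$, so short that $(z_0/z-1)\,d\sum_i\tau_i^2<1/32$ on $I\times\Omega$. Let $\sigma(z)=\sum_{r=0}^K\sigma_rz^r$ be a rescaled Chebyshev polynomial that traverses $[-\frac12,h^d-\frac12]$ exactly $K$ times on $I$.

For a small $\theta>0$, set $\varphi_i(y_i)=\theta z_0d\,\tau_i^2$ for $y_i<h$, and $\varphi_i(Y)=0$. As the first $d+K+1$ forms $\ell$, take
$$1+\sqrt{2d\theta}\,(\tau_i-\tau/d)\ \text{ at level }1\quad(1\le i\le d),\qquad1-2\theta\sigma_r\tau\ \text{ at level }r+1\quad(0\le r\le K).$$
The logarithms of the first $d$ forms add up to $\theta(\tau^2-d\sum_i\tau_i^2)+O(\theta^{3/2})$. Hence, for $\theta$ small enough, the terms chosen so far give
$$\Big|\frac{\Phi_z(y)}{\theta z}-\big(\tau^2-2\sigma(z)\tau\big)\Big|<\frac1{16}\quad\text{on }I\times\Omega.\tag{3.6}$$
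Perturb these forms slightly, keeping (3.6), so that each has a nonzero sum of coefficients over every nonempty set of the variables. As $Y\to\infty$, their moduli then tend to infinity on $\Gamma^d\setminus\Omega$.

*Step 3: the point $y^0$.* Write $\theta z(\frac18-\sigma(z)^2)=\sum_{r=1}^{2K+1}B_rz^r$. The remaining forms are
$$1-(1-v_r)\frac{y_1+\dots+y_d}{dY}\quad\text{at level }r\qquad(1\le r\le2K+1),$$
where $v_r=e^{B_r}/\prod|\ell(y^0)|$ and the product is over the earlier forms of level $r$. This choice gives $\Phi_z(y^0)=\theta z(\frac18-\sigma(z)^2)$.

As $Y\to\infty$, the $v_r$ stay positive and bounded. The new forms thus tend to $1$ on $\Omega$. At the grid points outside $\Omega\cup\{y^0\}$ they are at least $1/d-o(1)$, so $\Phi_z\to+\infty$ there. For large $Y$ and $y\in\Omega$, (3.6) gives
$$\Big|\frac{\Phi_z(y)-\Phi_z(y^0)}{\theta z}-\Big((\tau-\sigma(z))^2-\frac18\Big)\Big|<\frac18 .$$
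So $y^0$ is the unique minimizer when $\sigma(z)$ is a half-integer, and it is not a minimizer when $\sigma(z)$ is an integer. The $K$ traversals give $Kh^d$ alternations. ∎

## 4. Conclusions

The exact $NP/CLP$ equivalence can be lost and regained exponentially often, but only $n^{2+o(1)}$ of these losses can reach a fixed margin, and this exponent is sharp. The reason is that a system has only $m(n-m+1)$ free parameters. Up to a logarithmic factor, this number limits the scales occupied by the coordinates of all its basic solutions together.

The lists in Theorem 1 are shown to exist, and no efficient method of finding them is claimed. The exact logarithmic factors in Corollary 1 remain open. So does the order of $N_\varepsilon$ for large margins, and for systems in which $m$ and $n-m$ are very different.

## References

1. L. Chen, Y. Gu. On the null space constant for $l_p$ minimization. arXiv:1503.00426.
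2. G. M. Fung, O. L. Mangasarian. Equivalence of minimal $l_0$- and $l_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. J. Optim. Theory Appl., 2011, 151: 1–10.
3. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.
4. R. Gribonval, M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Appl. Comput. Harmon. Anal., 2007, 22: 335–355.
5. S. Gupta, J. Moondra, M. Singh. Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". Proc. ACM EC, 2023.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963, 58: 13–30.
7. C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, S. Gupta. Navigating the social welfare frontier: portfolios for multi-objective reinforcement learning. Proc. ICML, 2025; arXiv:2502.09724.

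<!-- -->

9. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. Proc. ICML, 2012; arXiv:1205.0079.
10. J. Peng, S. Yue, H. Li. $NP/CLP$ equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018.
11. T. Radzik. Fractional combinatorial optimization. In Handbook of Combinatorial Optimization, Kluwer, 1998.
12. A. Shamir. How to share a secret. Comm. ACM, 1979, 22: 612–613.
13. V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. Comput. Complexity, 1997, 6: 301–311.
14. V. Strassen. Polynomials with rational coefficients which are hard to compute. SIAM J. Comput., 1974, 3: 128–149.
15. M. Wang, W. Xu, A. Tang. On the performance of sparse recovery via $l_p$-minimization $(0\le p\le1)$. IEEE Trans. Inform. Theory, 2011, 57: 7255–7278.
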